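# The worst case of greedy algorithms for the minimum test set problem with small tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum test set problem asks for the fewest tests, from a given collection of subsets of $n$ items, that tell all items apart. For tests of at most $k$ items, De Bontridder et al. analysed a two-phase algorithm with performance ratio $O(\log k)$. We show that its worst-case ratio, taken over all $n$, is $2\ln k\pm O(1)$. The same holds for the ordinary greedy algorithm, which it was designed to replace.

We then consider all algorithms that greedily decrease a sum, over the classes of undistinguished items, of a convex superlinear function of the class size. None has ratio below $\frac32\ln k-O(1)$. The information content heuristic has ratio $\frac32\ln k+\ln\ln k\pm O(1)$, which is optimal up to an additive constant among the submodular rules of this kind. These lower bounds survive subsequent local search with exchanges of any size $o(n)$. Finally, unless P=NP, no polynomial-time replacement for the second phase of the two-phase algorithm gives a ratio below $\frac32\ln k-O(\ln\ln k)$.

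## 1 Prelude

An instance of the *minimum test set problem* (MTS) has $n$ *items* and a collection of subsets of the items, called *tests*. A test *separates* two items if it contains exactly one of them. A *test set* is a subcollection that separates every two items. We assume that one exists and write $\tau^*$ for the smallest size of a test set. In MTSk every test has at most $k$ items. This restriction occurs, for example, in the identification of proteins by specific antibodies [De Bontridder et al. 2002].

The *greedy algorithm* repeatedly takes a test that separates the most new pairs. Its ratio is $O(\log n)$ [Moret & Shapiro 1985], and [Cui 2007] places it asymptotically between $1.0004\ln n$ and $1.1354\ln n$. The *information content heuristic* of [Berman et al. 2005] uses an entropy criterion instead and has ratio at most $1+\ln n$.

These guarantees grow with $n$. To obtain one that depends only on $k$, [Halldórsson et al. 2001] and [De Bontridder et al. 2002] give a *two-phase algorithm*, which first covers the items greedily and then separates the remaining pairs greedily. The analysis in the latter paper yields about $3\ln k$. That paper also shows that the greedy algorithm has ratio exactly $11/8$ for $k=2$, and that local search does better in this case. We ask how far these results can be improved for general $k$.

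In Section 2 we describe a class of greedy algorithms, each given by a convex *potential*. It contains the greedy algorithm and the information content heuristic. In Section 3 we prove guarantees that are independent of $n$. To our knowledge they improve on all published guarantees for MTSk that depend only on $k$, when $k$ is large.

Section 4 contains the main result, a construction of bad instances for every potential. It matches the guarantees of Section 3 up to additive constants. In Section 5 we show that the bad solution can be made a strict local optimum for exchanges of a small linear size. In Section 6 we turn the construction into a hardness result. The table collects the worst-case ratios.

| algorithm for MTSk | worst-case ratio |
|---|---|
| greedy algorithm; two-phase algorithm | $2\ln k\pm O(1)$ |
| power potential of fixed order $p>1$ | $(\frac52-\frac1p)\ln k\pm O(1)$ |
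| information content heuristic | $\frac32\ln k+\ln\ln k\pm O(1)$ |
| any submodular potential | at least $\frac32\ln k+\ln\ln k-O(1)$ |
| any potential | at least $\frac32\ln k-O(1)$ |
| first phase, then any polynomial-time completion | at least $\frac32\ln k-O(\ln\ln k)$, unless P=NP |

The closest earlier analysis is [Cui 2007], which concerns ratios in terms of $n$. We use two ideas found there. One is that a greedy algorithm progresses faster when most pairs are separated by several optimal tests. The other is that several bad examples can share one set of optimal tests.

## 2 Greedy algorithms and potentials

Throughout, $k\ge2$ and $n\ge 2$. The tests selected so far partition the items into *classes*, the maximal sets of items not yet separated.

**Definition 2.1** A *potential* is a function $f$ on the nonnegative integers, with $f(0)=f(1)=0$ and $f(2)=1$, whose increments $\Delta(s)=f(s)-f(s-1)$ are nondecreasing and unbounded. Let $\Phi=\sum_E f(|E|)$, summed over the classes. The *gain* of a test is the decrease in $\Phi$ that its selection causes. The *$f$-greedy algorithm* selects a test of largest gain until it has a test set.

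The values at 1 and 2 are a normalization, since positive scaling and adding a multiple of $s$ do not change the algorithm. We write $R_f(k)$ for the supremum of its ratio over all instances of MTSk and all ways of breaking ties.

Splitting a class into parts of sizes $a$ and $b$ gains
$$\gamma(a,b)=f(a+b)-f(a)-f(b).$$
By convexity, $\gamma$ is nondecreasing in each argument, so every proper split gains at least $\gamma(1,1)=1$. Also,
$$\gamma(1,s-1)=\Delta(s),\qquad \gamma(a,s-a)\le a\Delta(s).\tag{1}$$

Call an item *fresh* if no selected test contains it. The fresh items form one class, of size $u$ say, and every other class has size at most $k$. Put $\Gamma=k\Delta(k)$. By (1), the gain $g$ of a test with $a$ fresh items satisfies
$$\gamma(a,u-a)\le g\le\gamma(a,u-a)+\Gamma.\tag{2}$$
For $a<a'\le k<u$ we have
$$\gamma(a',u-a')-\gamma(a,u-a)=\sum_{j=a+1}^{a'}\bigl(\Delta(u-j+1)-\Delta(j)\bigr)\ge(a'-a)\bigl(\Delta(u-k)-\Delta(k)\bigr).\tag{3}$$

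**Definition 2.2** A potential is *submodular* if $\gamma(a+a',b+b')\ge\gamma(a,b)+\gamma(a',b')$ for all nonnegative integers $a,b,a',b'$.

For such a potential, the gain of a test never increases when other tests are selected. Our examples are
$$f_p(s)=\frac{s^p-s}{2^p-2}\quad(p>1),\qquad f_1(s)=\tfrac12s\log_2s,\qquad f_{\rm IC}(s)=\log_2s!\,.$$
The choice $f_2(s)=\binom s2$ gives the greedy algorithm, and $f_{\rm IC}$ gives the information content heuristic.

All of these are submodular. For $f_{\rm IC}$ this is the inequality $\binom{s+s'}{a+a'}\ge\binom sa\binom{s'}{a'}$. For $f_p$, the gain $\gamma(a,s-a)$ is a constant multiple of $s^p h(a/s)$, where $h(z)=1-z^p-(1-z)^p$ if $p>1$ and $h$ is the binary entropy if $p=1$. Since $h$ is concave,
$$(s+s')\,h\!\left(\frac{a+a'}{s+s'}\right)\ge s\,h\!\left(\frac as\right)+s'h\!\left(\frac{a'}{s'}\right).$$
Multiplying by $(s+s')^{p-1}$ and using $h\ge0$ gives the claim.

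In these terms the two-phase algorithm is as follows.

**Algorithm 2.1**

**Phase I** *While some test contains a fresh item, select a test with the most fresh items.*

**Phase II** *Complete the selection by the $f_2$-greedy algorithm.*

## 3 Performance guarantees

Fix an optimal test set $\mathcal T^*$ and write $\tau=\tau^*$. At most one item lies in no test of $\mathcal T^*$, so $n\le k\tau+1$. In a given iteration, let $a$ be the number of fresh items in the selected test, and let $a^*$ be the largest number of fresh items in a test of $\mathcal T^*$.

The first lemma uses the count behind the bound $\tau\ge2(n-1)/(k+1)$ of [Crowston et al. 2012].

**Lemma 3.1** *For any sequence of selections, the sum of $a/a^*$ over the iterations with $a^*\ge1$ is at most $(\frac12\ln k+3)\tau$.*

PROOF. Of the $u$ fresh items, at most one lies in no test of $\mathcal T^*$, and at most $\tau$ lie in exactly one. Hence $\tau a^*\ge2u-\tau-2$, and
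$$\frac a{a^*}\le\sum_{j=u-a+1}^{u}\frac1{\max\{1,(2j-\tau-2)/\tau\}}.$$
Different iterations use disjoint ranges of $j$. The total is therefore at most
$$\tau+1+\int_{\tau+1}^{k\tau+1}\frac{\tau\,dx}{2x-\tau-2}=\tau+1+\frac\tau2\ln(2k-1).\qquad\square$$

The next lemma is the standard argument for submodular covering; see [Wolsey 1982].

**Lemma 3.2** *Let $f$ be submodular, and start the $f$-greedy algorithm from any selection of tests.*

*(i) Every iteration gains at least $\Phi/\tau$.*

*(ii) Once $\Phi\le K\tau$, where $K\ge1$, at most $(\ln K+2)\tau$ iterations remain.*

*(iii) For $x>0$ and $0<\lambda\le1$, the sum of $(x/\Phi)^\lambda$ over the iterations that start with $\Phi>x$ is at most $\tau/\lambda$.*

PROOF. Adding the tests of $\mathcal T^*$ one by one brings $\Phi$ to zero, and each gains at most what it would gain now. This gives (i).

For (ii), $\lceil\tau\ln K\rceil$ iterations bring $\Phi$ to at most $\tau$, and every further iteration gains at least 1.

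Read backwards, the sum in (iii) is bounded by a geometric series with first term 1 and ratio $(1-1/\tau)^\lambda\le1-\lambda/\tau$. □

While $\Phi$ is large, the $f$-greedy algorithm behaves almost like Phase I.

**Lemma 3.3** *Let $f$ be submodular, and suppose that $\Delta(2s)\le\kappa\Delta(s)$ for all $s\ge2$. Then at most $(\frac12\ln k+4)\tau$ iterations of the $f$-greedy algorithm start with $\Phi>4\kappa\Gamma\tau$.*

PROOF. Note that $\kappa\ge1$. The gain in such an iteration is $g\ge\Phi/\tau>4\kappa\Gamma$. By (1) and (2),
$$a\Delta(u)\ge g-\Gamma\ge g/2>2\kappa k\Delta(k).$$
Thus $\Delta(u)>2\kappa\Delta(k)$, which implies $u>2k$ and hence $a^*\ge1$. It follows that $\Delta(u)\le\kappa\Delta(u-k)$, and so
$$\Delta(u-k)-\Delta(k)\ge\Delta(u)/(2\kappa).$$

Suppose that $a<a^*$. No test of $\mathcal T^*$ gains more than $g$, so (2) and (3) give $(a^*-a)\Delta(u)\le2\kappa\Gamma$. Dividing by $a^*\Delta(u)\ge g/2\ge\Phi/(2\tau)$, we obtain
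$$1\le\frac a{a^*}+\frac{4\kappa\Gamma\tau}{\Phi}.$$
This inequality also holds if $a\ge a^*$. Sum it over the iterations, and apply Lemmas 3.1 and 3.2(iii). □

For $f_p$ with $p>1$, Lemma 3.2(i) can be improved by a factor of almost $p$ on large classes.

**Lemma 3.4** *For every $p>1$ there are $c>0$ and $0<\theta<p-1$ such that every set $E$ of $s\ge1$ items satisfies*
$$\sum_{T\in\mathcal T^*}h(|T\cap E|/s)\ge p-cs^{-\theta},\qquad\text{where } h(z)=1-z^p-(1-z)^p.$$

PROOF. Let $w(z)=h(z)/z$ on $(0,\frac12]$. By concavity, $w(z)\ge w_0:=2h(\frac12)>0$. Expansion at zero gives $w(z)\ge p-c_1z^\alpha$, where $\alpha=\min\{1,p-1\}$ and $c_1$ depends only on $p$. Put $d=\lceil p/w_0\rceil$ and $\eta=s^{-1/(2d)}$.

For $T\in\mathcal T^*$, let $E_T$ be a smaller one of $E\cap T$ and $E\setminus T$, and let $z_T=|E_T|/s$. For $i\in E$, let $\sigma(i)=\{T:i\in E_T\}$. The sets $\sigma(i)$ are distinct, because $\mathcal T^*$ is a test set. The sum in the lemma equals
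$$\sum_Th(z_T)=\frac1s\sum_{i\in E}\ \sum_{T\in\sigma(i)}w(z_T).\tag{4}$$
We may assume that it is less than $p$. Then $\sum_Tz_T\le d$, so at most $d/\eta$ tests have $z_T>\eta$. Call these tests heavy.

If $|\sigma(i)|\ge d$, the inner sum in (4) is at least $p$. If $\sigma(i)$ contains a test that is not heavy, it is at least $p-c_1\eta^\alpha$. For every other item, $\sigma(i)$ is a set of fewer than $d$ heavy tests. There are at most $(1+d/\eta)^d\le(1+d)^d\sqrt s$ such items. Hence (4) is at least
$$p-c_1\eta^\alpha-p(1+d)^ds^{-1/2},$$
and we can take $\theta=\alpha/(2d)$. □

**Lemma 3.5** *Fix $p>1$ and $K\ge1$. From any selection with $\Phi\le Kk^p\tau$, the $f_p$-greedy algorithm needs at most $((2-\frac1p)\ln k+O(1))\tau$ further iterations.*

PROOF. Let $\Psi=\sum_E|E|^p=(2^p-2)\Phi+n$, and put $\lambda=\theta/(p-1)$. Write $s_i$ for the size of the class of item $i$. By Jensen's inequality,
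$$\sum_E|E|^{p-\theta}=\sum_i(s_i^{p-1})^{1-\lambda}\le n(\Psi/n)^{1-\lambda}=\Psi\,(n/\Psi)^\lambda.$$
The selected test decreases $\Psi$ at least as much as the average test of $\mathcal T^*$. By Lemma 3.4, it therefore decreases $\ln\Psi$ by at least
$$\bigl(p-c(n/\Psi)^\lambda\bigr)/\tau.\tag{5}$$

Suppose that $t\ge1$ iterations start with $\Phi>k\tau$. At the start of each, $\Psi$ lies between $(2^p-2)k\tau$ and $O(k^p\tau)$, and $n/\Psi=O(k\tau/\Phi)$. Summing (5) over the first $t-1$ of them and using Lemma 3.2(iii), we get
$$p(t-1)/\tau\le(p-1)\ln k+O(1).$$
By Lemma 3.2(ii), at most $(\ln k+2)\tau$ iterations start with $\Phi\le k\tau$. □

**Theorem 3.1** *The following guarantees hold for MTSk.*

*(a) For fixed $p>1$, $R_{f_p}(k)\le(\frac52-\frac1p)\ln k+O(1)$.*

*(b) Algorithm 2.1 has ratio at most $2\ln k+O(1)$.*

*(c) For $f\in\{f_1,f_{\rm IC}\}$, $R_f(k)\le\frac32\ln k+\ln\ln k+O(1)$. The same bound holds for Phase I followed by the $f$-greedy algorithm.*

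PROOF. For $s\ge2$ we have $\Delta(s)=\Theta(s^{p-1})$ in (a) and $\Delta(s)=\Theta(\log s)$ in (c). So Lemma 3.3 applies with constant $\kappa$. After at most $(\frac12\ln k+4)\tau$ iterations, $\Phi$ is $O(k^p\tau)$ in (a) and $O(\tau k\log k)$ in (c). Now apply Lemma 3.5 in (a) and Lemma 3.2(ii) in (c).

In Phase I we always have $a\ge a^*$. If $a^*=0$ then $u\le1$, so this occurs at most once. By Lemma 3.1, Phase I selects at most $(\frac12\ln k+4)\tau$ tests. It leaves classes of size at most $k$, so that $\Phi\le n\Delta(k)\le2\Gamma\tau$. The same two lemmas give (b) and the rest of (c). □

## 4 A worst-case instance

For a potential $f$, let $r_f(k)$ be the largest integer $s$ with $s\Delta(s)\le k$.

**Theorem 4.1** *For every $k\ge96$ and every potential $f$, there are arbitrarily large instances of MTSk on which the $f$-greedy algorithm returns the same test set $\mathcal T^G$ however ties are broken, and*
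$$|\mathcal T^G|\ge\left(\tfrac52\ln k-\ln r_f(k)-12\right)\tau^*.$$
*For $f=f_2$, Algorithm 2.1 also returns $\mathcal T^G$.*

The instance has $N$ *good tests*, which nearly form a test set, and many *decoys*. The algorithm spends about $\frac12N\ln k$ decoys on covering the items, $N\ln(k/r_f(k))$ on peeling single items off large classes, and $N\ln k$ on splitting classes of size two. Each stage is a harmonic series, as in the example for set cover in [Johnson 1974]. The difficulty is to keep the decoys of later stages unattractive during earlier ones.

### 4.1 The construction

Put $m=\lfloor k/12\rfloor\ge8$. Let $r$ be the largest integer with $r\le m/2$ and $r\Delta(r)\le m$. Then $2\le r\le r_f(k)$. By maximality, either $r+1>m/2$ or $(r+1)\Delta(r+1)>m$. In both cases,
$$m<2(r+1)\Delta(s)\le3r\Delta(s)\qquad\text{for all }s>r.\tag{6}$$
Put $q=\lfloor m/(2r)\rfloor$ and $\ell=m-q(r-1)$. Then
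$$2m<8rq\le4m,\qquad\ell\ge m/2\ge4.\tag{7}$$
Partition $\{\ell+1,\dots,m\}$ into sets $J_2,\dots,J_r$ of size $q$.

There are $4m+1$ *types*: $\mathsf A_j,\mathsf B_j,\mathsf C_j,\mathsf D_j$ for $1\le j\le m$, and $\mathsf K$. The decoys come in *families*. Each family has a set of types and a block size.

| family | types | block size |
|---|---|---|
| $U$ | all $\mathsf B_j,\mathsf C_j,\mathsf D_j$ | $4$ |
| $F_j$, $1\le j\le m$ | $\mathsf A_j,\mathsf C_j,\mathsf D_j$ | $2j+3$ |
| $W$ | all types except $\mathsf D_1$ | $2$ |
| $P_s$, $r<s\le m$ | $\mathsf B_s$ | $s+20r$ |
| $P_s$, $2\le s\le r$ | $\mathsf B_s$, and $\mathsf D_j$ for $j\in J_s$ | $8r$ |
| $Q_j$, $2\le j\le\ell$ | $\mathsf D_j$ | $j+2$ |

Let $V$ be a set of $N$ *positions*. The main items are the pairs $(t,x)$ of a type $t$ and a position $x$. Given a permutation $\pi_t$ of $V$ for each type $t\ne\mathsf K$, define the *address* of $(t,x)$ to be

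- $\{x\}$ if $t=\mathsf K$;
- $\{x,\pi_t(x)\}$ if $t$ is $\mathsf A_j$, $\mathsf B_j$ or $\mathsf C_j$;
- $\{x,\pi_{\mathsf C_j}(x),\pi_{\mathsf D_j}(x)\}$ if $t=\mathsf D_j$.

**Definition 4.1** A *frame* consists of $V$, the permutations $\pi_t$, and for each family a partition of $V$ into *blocks* of the listed size, such that:

(F1) blocks of different families share at most one position;

(F2) the positions listed in an address are distinct, and different items have different addresses.

To obtain a frame, let $V$ be a product of cyclic groups. Take one factor for each family, of order equal to its block size, and one factor $\mathbb Z_3$ for each type $t\ne\mathsf K$. The blocks of a family are the lines in its coordinate direction, which gives (F1). Let $\pi_t$ add 1 in the coordinate of $t$. The coordinates that vary within an address determine the type. Each of them takes two values $v,v+1\in\mathbb Z_3$, and these determine $v$. This gives (F2).

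We call this the *product frame*. Disjoint unions of frames are frames, so $N$ can be arbitrarily large.

Given a frame, we define three kinds of tests.

*Good tests.* For $y\in V$, the test $O_y$ contains the main items whose address contains $y$. It has one item of type $\mathsf K$, three of each type $\mathsf D_j$, and two of every other type. Its size is $9m+1$.

*Decoys.* For each family and each of its blocks, there is a test consisting of all $(t,x)$ with $t$ a type of the family and $x$ in the block. We make one adjustment. For each block $\{x,x'\}$ of $W$, we add one of $(\mathsf K,x)$ and $(\mathsf K,x')$ to a decoy of $Q_2$, $Q_3$ or $Q_4$, using each such decoy at most once. This is possible because $\frac14+\frac15+\frac16>\frac12$.

*Padding.* Choose $M>k$ with $\Delta(M-k)-\Delta(k)>\Gamma$. Add $M$ new items, each with its own singleton test, and one new item that lies in no test. Note that $M$ does not depend on $N$.

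The decoys of $U$ have size $12m\le k$. All other tests have size at most $11m$, by $r\le m/2$ and (7). Every test set contains the $M$ singletons. By (F2), the singletons and the good tests form a test set, so
$$\tau^*\le N+M.\tag{8}$$
Let $\mathcal T^G$ consist of all decoys and all singletons.

### 4.2 The run of the algorithm

**Lemma 4.1** *The $f$-greedy algorithm and Phase I both begin by selecting the families $U,F_m,\dots,F_1,W$, in this order.*

PROOF. Until a singleton is selected, we have $u>M$. By (2), (3) and the choice of $M$, a test with more fresh items then has strictly larger gain. It therefore suffices to count fresh items. The decoys within one family are disjoint.

The decoys of $U$ are larger than all other tests, so they come first. Afterwards, the fresh main items are those of the types $\mathsf A_j$ and $\mathsf K$.

Suppose that the further selections so far are $F_m,\dots,F_{j+1}$ and a proper subset of $F_j$. A remaining decoy of $F_j$ has $2j+3$ fresh items. A decoy of $F_i$ with $i<j$ has fewer, a decoy of $W$ has at most $2j+2$, and a good test has at most $2j+1$. Every other test has at most one. So a decoy of $F_j$ is selected.

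After $F_1$, each remaining decoy of $W$ has two fresh items, and every other test has at most one. □

By (F1), two selected decoys that contain an item determine its position. Comparing the types of $U$, $F_j$ and $W$, we find that the classes of size greater than one are now:

- the *rows* $\{(\mathsf B_1,x),\dots,(\mathsf B_m,x)\}$;
- the *twin pairs* $\{(\mathsf C_j,x),(\mathsf D_j,x)\}$ of index $j$, for $2\le j\le m$;
- the *key pairs* $\{(\mathsf K,x),(\mathsf K,x')\}$, for the blocks $\{x,x'\}$ of $W$;
- the class of the $M+1$ padding items.

Only the singletons affect the last class, and they affect no other. We may therefore ignore them from now on.

Suppose that every row has shrunk to a subset of its items of types $\mathsf B_1,\dots,\mathsf B_s$. The good test $O_y$ contains the whole row at $y$, and at most $s$ items of other rows in total. It splits at most one key pair. For each $j$ it splits at most one twin pair of index $j$, the one at $x=\pi_{\mathsf D_j}^{-1}(y)$. By (1), its gain is at most
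$$s\Delta(s)+m.\tag{9}$$

**Lemma 4.2** *Apart from singletons, the $f$-greedy algorithm next selects $P_m,\dots,P_{r+1}$ in this order, then all decoys of $P_2,\dots,P_r$, and then all decoys of $Q_2,\dots,Q_\ell$. It returns $\mathcal T^G$.*

PROOF. From now on, a decoy of $Q_j$ gains at most $j+3\le2m$.

Let $s>r$, and suppose that the new selections so far are $P_m,\dots,P_{s+1}$ and a proper subset of $P_s$. Every row has size $s$ or $s-1$. A remaining decoy of $P_s$ takes one item from each of $s+20r$ rows of size $s$. Its gain is $(s+20r)\Delta(s)$. By (6), (7) and (9), the competing tests gain less:

- a decoy of $P_i$ with $r<i<s$ gains at most $(i+20r)\Delta(s)$;
- a decoy of $P_i$ with $i\le r$ gains at most $8r\Delta(s)+8rq\le20r\Delta(s)$;
- a decoy of $Q_j$ gains at most $2m\le6r\Delta(s)$;
- a good test gains at most $(s+3r)\Delta(s)$.

After $P_{r+1}$, a good test gains at most $r\Delta(r)+m\le2m$. Each remaining decoy of $P_2,\dots,P_r$ splits $8rq>2m$ twin pairs that no other decoy splits. So all of these decoys come next. They break up the rows completely and split all twin pairs of index greater than $\ell$.

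Finally, let $j$ be the largest index for which a decoy of $Q_j$ remains. This decoy gains at least $j+2$. A good test splits at most $j-1$ twin pairs and one key pair, so no good test is selected. When all decoys have been selected, all twin pairs and key pairs are split. □

PROOF OF THEOREM 4.1. The two lemmas identify the output, also for Algorithm 2.1 when $f=f_2$. A family with block size $b$ has $N/b$ decoys. Comparing sums with integrals and using $m\ge k/14$, we get
$$\begin{aligned}
\frac{|\mathcal T^G|}N&\ge\frac34+\sum_{j=1}^m\frac1{2j+3}+\sum_{s=r+1}^m\frac1{s+20r}+\sum_{j=2}^\ell\frac1{j+2}\\
&\ge\frac34+\frac12\ln\frac{2m}5+\ln\frac m{22r}+\ln\frac m8\\
&\ge\frac52\ln k-\ln r-11.5.
\end{aligned}$$
By (8) and $r\le r_f(k)$, the theorem holds for every frame with sufficiently many positions. □

### 4.3 The ratios

**Theorem 4.2** *The following hold for MTSk with $k\ge96$.*

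*(a) The greedy algorithm and Algorithm 2.1 have worst-case ratio $2\ln k\pm O(1)$.*

*(b) For fixed $p>1$, $R_{f_p}(k)=(\frac52-\frac1p)\ln k\pm O(1)$.*

*(c) Every potential has $R_f(k)\ge\frac32\ln k-12$.*

*(d) Every submodular potential has $R_f(k)\ge\frac32\ln k+\ln\ln k-O(1)$. The potentials $f_1$ and $f_{\rm IC}$ attain this bound up to an additive constant.*

*The constants in (c) and (d) are absolute, so $f$ may depend on $k$.*

PROOF. The upper bounds are in Theorem 3.1. For the lower bounds we use Theorem 4.1. Parts (a) and (b) follow from $r_{f_p}(k)=O(k^{1/p})$, and (c) follows from $r_f(k)\le k$.

If $f$ is submodular, then $\gamma(a,a)\ge a\gamma(1,1)=a$, that is, $f(2a)\ge2f(a)+a$. Hence
$$\Delta(2^j)\ge f(2^j)/2^j\ge j/2.$$
Thus $\Delta(s)\ge\frac12\lfloor\log_2s\rfloor$ for all $s\ge 1$, and $r_f(k)=O(k/\ln k)$ with an absolute constant. □

## 5 Local search

One may try to improve a greedy solution by exchanging a few of its tests. We show that this fails on a suitable frame. A random construction was used in [Sviridenko & Ward 2013] to defeat exchanges of linear size for set packing. Ours uses random lifts; see [Amit & Linial 2002].

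The *graph* of a frame has a vertex for each position and for each block. It joins each block to its positions, and each position $x$ to all $\pi_t(x)$.

**Lemma 5.1** *Given $k\ge96$ and $f$, there are $\varepsilon>0$ and arbitrarily large frames in whose graph every set of $v$ vertices, $1\le v\le\varepsilon N$, spans fewer than $8v/7$ edges.*

PROOF. The graph of the product frame is simple. Let it have $\nu$ vertices. Replace each vertex by $L$ copies. Replace each edge by a uniformly random perfect matching between the copies of its ends, independently for all edges.

The copies of a block vertex define disjoint blocks. The matchings that replace the edges from $x$ to $\pi_t(x)$ define a new permutation $\pi_t$. Each new block or address projects bijectively onto an old one. Two blocks of different families that shared two positions would therefore violate (F1) in the product frame. Two items with the same address project to the same item $(t,x)$. Their common address contains only one copy of $x$, so they are equal. Thus the result is a frame.

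Any $e\le L/2$ prescribed pairs of vertices are all edges with probability at most $(2/L)^e$. Let $v\le L/6$ and $e=\lceil8v/7\rceil\le2v$. The probability that some $v$ vertices span at least $e$ edges is at most
$$\binom{\nu L}v\binom{v^2}e\Bigl(\frac2L\Bigr)^e\le\Bigl(\frac{3\nu L}v\Bigr)^v\Bigl(\frac{6v}L\Bigr)^{8v/7}=\Bigl(18\nu\Bigl(\frac{6v}L\Bigr)^{1/7}\Bigr)^v.$$
For $v\le(54\nu)^{-7}L/6$ this is at most $3^{-v}$, and these bounds sum to less than 1. Since $N/L$ is constant, the lemma follows. □

**Theorem 5.1** *For every $k\ge96$ and every potential $f$, there is a $\delta>0$ such that the instances of Theorem 4.1 can be chosen with the following property. Every test set $\mathcal T\ne\mathcal T^G$ with $|\mathcal T|\le|\mathcal T^G|$ omits more than $\delta n$ tests of $\mathcal T^G$.*

PROOF. Use a frame from Lemma 5.1 with $N>M$. For every family there are two types, both different from $\mathsf K$, whose memberships differ in that family alone:

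| family | $U$ | $F_j$ | $W$ | $P_s$ | $Q_j$ |
|---|---|---|---|---|---|
| types | $\mathsf A_1,\mathsf C_1$ | $\mathsf B_1,\mathsf C_j$ | $\mathsf C_1,\mathsf D_1$ | $\mathsf B_1,\mathsf B_s$ | $\mathsf C_j,\mathsf D_j$ |

Hence, for each decoy and each position $x$ in its block, there are two items at $x$ that are separated by this decoy and by no other decoy.

Let $X$ be the set of decoys missing from $\mathcal T$, and let $Y=\{y:O_y\in\mathcal T\}$. The singletons belong to $\mathcal T$. The assumptions therefore give $X\ne\emptyset$ and $|Y|\le|X|$. Let $X_W$ consist of the decoys of $W$ in $X$, and put $X'=X\setminus X_W$.

For each position $x$ in a block of $X_W$, the items $(\mathsf C_1,x)$ and $(\mathsf D_1,x)$ force $\pi_{\mathsf D_1}(x)\in Y$. So $2|X_W|\le|Y|\le|X|$. It follows that $X'\ne\emptyset$ and $|Y|\le2|X'|$.

Let $Z$ be the set of positions that lie in a block of $X'$ but not in $Y$. For each $x\in Z$, some $O_y$ with $y\in Y$ separates two items at $x$. Then $y$ belongs to the address of one of them, so $x$ is adjacent to $y$ in the graph of the frame.

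Let $b$ be the sum of the block sizes of $X'$. Every family other than $W$ has block size at least 4, so $b\ge4|X'|$. Clearly $|Z|\le b$. The blocks of $X'$, together with $Z$ and $Y$, span at least $b+|Z|$ edges. Their number is
$$v=|X'|+|Y|+|Z|\le\tfrac34b+|Z|\le\tfrac78(b+|Z|).$$
Lemma 5.1 now gives $v>\varepsilon N$. On the other hand, $v\le(k+2)|X|$ and $n\le kN$. So we can take $\delta=\varepsilon/(k(k+2))$. □

**Corollary 5.1** *The lower bounds of Theorem 4.2 remain valid if the algorithm is followed by local search in which each move removes $o(n)$ tests and yields a test set that is no larger.* □

## 6 Hardness of the second phase

By Theorem 3.1(c), using the information content heuristic in Phase II improves Algorithm 2.1 to $\frac32\ln k+\ln\ln k+O(1)$. We show that, unless P=NP, no efficient second phase does substantially better.

We use the following result of [Trevisan 2001], which builds on [Feige 1998]. There is a constant $c_0$ such that, for every sufficiently large fixed $B$, set cover with sets of size at most $B$ has no polynomial-time approximation within $\ln B-c_0\ln\ln B$, unless P=NP. As in [Moret & Shapiro 1985], we represent each element of a set cover instance by a pair of items.

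**Theorem 6.1** *There is a constant $c$ such that the following holds for every sufficiently large fixed $k$, unless P=NP. No polynomial-time algorithm for MTSk that runs Phase I and keeps the tests selected there has ratio less than $\frac32\ln k-c\ln\ln k$.*

PROOF. Suppose that such an algorithm has ratio $\rho$. Use the parameters of Section 4.1 for $f_2$, and let $N_0$ be the number of positions of the product frame. It depends only on $k$.

Let $I$ be a set cover instance with sets of size at most $m-1$ and optimum $\sigma$. We may assume that $\sigma$ is known, since we can try all values and keep the best cover found. The instance has at most $(m-1)\sigma$ elements.

Form a frame from three parts $V_0,V_1,V_2$, with indices taken modulo 3. Each part consists of $\sigma$ disjoint product frames, so $N=3\sigma N_0$. In each part $V_i$, place $N_0$ disjoint copies of $I$ by identifying their elements with distinct items $(\mathsf D_j,x)$, where $j\ge2$ and $x\in V_i$. Call these items *marked*.

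Delete $\pi_{\mathsf D_j}(x)$ from the address of each marked item $(\mathsf D_j,x)$. Its address is then that of $(\mathsf C_j,x)$. Let $O'_y\subseteq O_y$ be the good tests defined by the new addresses.

The MTSk instance has the main items, no padding, and the following tests:

- the decoys of $U$, $F_1,\dots,F_m$ and $W$;
- the sets $O'_y\cup S$, for every $i$, every set $S$ of a copy of $I$ in $V_i$, and every $y\in V_{i+1}$.

A test of the second kind has at most $10m$ items, and $S$ contains no fresh item once $U$ has been selected. The counts in Lemma 4.1 therefore still apply. Phase I selects exactly the listed decoys, and there are at least $(\frac12\ln k-O(1))N$ of them.

We claim that $\tau^*\le N$. Optimal covers of the copies in $V_i$ contain $\sigma N_0$ sets in total. Index these as $S_y$ for $y\in V_{i+1}$, and take the $N$ tests $O'_y\cup S_y$. For each item, consider the set of indices $y$ of the tests that contain it.

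For an unmarked item, this set is its original address, which lies within one part. For a marked item $(\mathsf D_j,x)$ with $x\in V_i$, it is the address of $(\mathsf C_j,x)$ together with a nonempty subset of $V_{i+1}$. Such a set determines $i$, and then $j$ and $x$. All these sets are therefore distinct, which proves the claim.

The algorithm thus uses at most $(\rho-\frac12\ln k+O(1))N$ tests of the second kind. A marked item $(\mathsf D_j,x)$ can be separated from $(\mathsf C_j,x)$ only by a test $O'_y\cup S$ whose set $S$ contains it. The sets $S$ in the solution therefore cover all $3N_0$ copies of $I$. Some copy is covered by at most $(\rho-\frac12\ln k+O(1))\sigma$ sets. Trevisan's result with $B=m-1$ gives
$$\rho-\tfrac12\ln k+O(1)\ge\ln(m-1)-c_0\ln\ln(m-1),$$
and the theorem follows. □

## 7 Postlude

The guarantee of the two-phase algorithm can be lowered from about $3\ln k$ to $2\ln k+O(1)$, and no further. Its separate first phase improves the worst case of the ordinary greedy algorithm by at most an additive constant. Changing the potential or the second phase can bring the leading coefficient to $\frac32$. No potential gives a smaller coefficient, and neither does any polynomial-time second phase unless P=NP.

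These are limits of particular methods. We do not claim that $\frac32\ln k$ is a lower bound for all polynomial-time algorithms. The construction uses the unbounded increments of $f$, which make the algorithm cover the items before it attends to the small classes.

Our instances are very large in terms of $k$. For the information content heuristic, some such growth is necessary. Initially $\Phi\le n\log_2n\le2k\tau^*\log_2n$, so Lemma 3.2(ii) bounds its ratio by $\ln k+\ln\ln n+O(1)$. It can therefore come within a constant of its worst case only when $\ln n=\Omega(\sqrt k\ln k)$.

We have not optimized the additive constants, and the bounds say little for small $k$. In particular, they do not give the exact counterpart for $k=3$ of the ratio $11/8$ for $k=2$.
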